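\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sG}{\mathrm{sub}\Gamma}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\ca}{\check{\alpha}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\begin{center}
{\Large\bf Sharp consistency and bias-corrected inference in a class of network models with a sub-Gamma degree sequence}
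\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study binary network models with a general increasing link when only the degrees, perturbed by sub-Gamma noise, are released. We bound the uniform error of the moment estimator in terms of the smallest eigenvalue $\lambda$ of the Jacobian, with no restriction on the range of the parameters. For the logit and log links this gives the minimax rate and the exact consistency threshold. The moment estimator can lose its centred normal limit long before that threshold. We show that an iterated bootstrap, run on the noisy degrees alone, removes the bias. For the logit link and a fixed noise law, the moment estimator is uniformly consistent if $\lambda\gg\log n$, and every linear combination of the corrected estimator is asymptotically normal, with the Cram\'er--Rao variance of the unperturbed graph, if $\lambda\gg\log^3n$.
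\end{abstract}

\section{Introduction}
A standard way to protect the edges of a network is to publish only its degrees, after adding independent noise \citep{Dwork,KS}. The analyst must then estimate $n$ vertex parameters from $n$ noisy numbers. We ask how sparse and how heterogeneous the network may be before estimation and inference break down.

For the $\beta$-model without noise, \citet{CDS} proved uniform consistency of the maximum likelihood estimator, and \citet{YX} proved its asymptotic normality. \citet{YQW} treated general links by the Newton--Kantorovich theorem. Discrete Laplace noise was studied by \citet{KS} and \citet{FZY}. \citet{LWLG} combined a general link with sub-Gamma noise of parameters $(\upsilon,c)$. Write $\kappa_n=\sqrt{\upsilon\log n}+c\log n$, and suppose that the true parameters satisfy $|\alpha_i^*+\alpha_j^*|\le Q_n$. Their main theorem gives, for the moment estimator $\ha$,
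\begin{equation}\label{old}
\|\ha-\alpha^*\|_\infty=O_p\Big(e^{15Q_n+e^{Q_n}}\frac{\sqrt{n\log n}+\kappa_n}{n}\Big)
\quad\text{if}\quad
e^{Q_n+e^{Q_n}}\asymp\Big(\frac{n}{\sqrt{n\log n}+\kappa_n}\Big)^{1/34}.
\end{equation}
This confines $Q_n$ below $\log\log n$. They also state a central limit theorem for finitely many coordinates. They leave open whether the condition on $Q_n$ can be relaxed, what role the configuration of the parameters plays, and how linear combinations of all the coordinates behave.

Later work reaches sparser networks or sharper rates in special settings. The ridge estimator of \citet{Shao} handles densities near $\log n/n$ when the parameters are nearly equal. \citet{Chang} work from a perturbed adjacency matrix. \citet{MN} study the squared-error risk under edge privacy for bounded parameters. \citet{FJTY} count cycles in the fully observed sparse $\beta$-model. They obtain optimal results for single coordinates, and uniform consistency under a condition that forces expected degrees above $n^{1/3}$. Closest in spirit to our first theorem are the entrywise bounds of \citet{YM} for the Bradley--Terry model, which depend on the comparison graph only through its algebraic connectivity.

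This paper has three results. Let $\lambda$ be the smallest eigenvalue of the Jacobian of the expected degrees, and put
\begin{equation}\label{rn}
r_n=\sqrt{\frac{\log n}{\lambda}}+\frac{\kappa_n}{\lambda}.
\end{equation}
We describe them here for the logit link. First, $\|\ha-\alpha^*\|_\infty=O_p(r_n)$ for every $\alpha^*\in\R^n$ for which $r_n$ is small. For a fixed noise law this allows $Q_n=\log n-\log\log n-\omega(1)$ for all configurations, and $Q_n$ nearly as large as $n^{1/3}$ for some. Second, if $r_n\log n\to0$ and $\upsilon+c^2=o(\lambda)$, a bias-corrected estimator is asymptotically normal in \emph{every} direction. For a fixed noise law this covers $e^{Q_n}=o(n/\log^3n)$, whereas the centred normal limit for $\ha$ fails at $e^{Q_n}=\sqrt n$. Third, the resulting rate and consistency threshold in terms of $Q_n$ cannot be improved by any estimator based on degrees with Gaussian or Laplace noise.

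The proofs use a norm that combines the supremum with an energy weighted by a Green function. It is a discrete version of the BMO-type norms used for quadratic equations by \citet{KT} and \citet{Tev}. Bias reduction by iterating the bootstrap goes back to \citet{HM}. It was analysed for high-dimensional normal models by \citet{KZ} and for the binomial model by \citet{JH}. To control about $\log n$ iterations for a sparse random graph, we continue the bootstrap operator to complex parameters and represent the complex Bernoulli weights by true probability measures. Representations of that kind are known in physics \citep{Sal}.

Section 2 describes the models and the noise. Section 3 states the main theorems and Section 4 applies them. Section 5 is a discussion, and the Appendix contains the proofs.

\textbf{Notation}: Throughout, $n\ge3$, and $C,C_1,C_2,\dots$ are absolute constants, of which $C$ may change from line to line. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\preceq$ is the positive semidefinite order. For vectors, $|y|$, $|y|^2$, the product $y\circ y'$ and inequalities are taken entrywise. All model quantities may depend on $n$.

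\section{Null models for undirected network data}
\subsection{Several models}
The edge indicators $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means
\[
p_{ij}=\mu_{ij}(\alpha_i^*+\alpha_j^*),\qquad \mu_{ij}(x)=\mu_{ji}(x)=\exp\{x+\varepsilon_{ij}(x)\},
\]
and $d_i=\sum_{j\ne i}a_{ij}$. The main examples are
\[
M_{\log}:\ \mu(x)=e^x,\qquad M_{\rm logit}:\ \mu(x)=\frac{e^x}{1+e^x},\qquad M_{\rm cloglog}:\ \mu(x)=1-e^{-e^x}.
\]
In $M_{\log}$ the true parameters must satisfy $\alpha_i^*+\alpha_j^*\le0$.

Let $\Phi_i(\alpha)=\sum_{j\ne i}\mu_{ij}(\alpha_i+\alpha_j)$, so that $\E d=\Phi(\alpha^*)$. Put $w_{ij}=\mu_{ij}'(\alpha_i^*+\alpha_j^*)$. The Jacobian $V=\Phi'(\alpha^*)$ has off-diagonal entries $w_{ij}$ and diagonal entries $v_{ii}=\sum_{j\ne i}w_{ij}$, so
\[
y^\top Vy=\sum_{i<j}w_{ij}(y_i+y_j)^2 .
\]
We write $\lambda=\lambda_{\min}(V)$. The covariance matrix $\Sigma$ of $d$ has the same form, with $p_{ij}(1-p_{ij})$ in place of $w_{ij}$. In $M_{\rm logit}$, $\Sigma=V$ is the Fisher information of the whole graph.

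\subsection{The sub-Gamma noisy sequence}
\begin{definition}[Sub-Gamma variable]
For $\upsilon,c\ge0$, a centred real variable $X$ is $\sG(\upsilon,c)$ if $\log\E e^{tX}\le \upsilon t^2/\{2(1-c|t|)\}$ whenever $c|t|<1$.
\end{definition}
Such a variable has $\var X\le\upsilon$ and $\pr(|X|>\sqrt{2\upsilon t}+ct)\le2e^{-t}$. A centred variable bounded by $A$ is $\sG(\var X,A/3)$. See \citet[Chapter 2]{BLM}.

\begin{example}\label{ex:noise}
The law $N(0,\sigma^2)$ is $\sG(\sigma^2,0)$. The Laplace law of scale $b$, proportional to $e^{-|x|/b}$ on $\R$ or on $\mathbb Z$, has moment generating function at most $(1-b^2t^2)^{-1}$ for $b|t|<1$. It is therefore $\sG(2b^2,b)$.
\end{example}

We need a concentration inequality for vector sums. Its proof uses Gaussian averaging, as in \citet{HKZ} and \citet{SZ}.

\begin{lemma}[Concentration for sub-Gamma vector sums]\label{lem:vec}
Let $X_s\sim\sG(\upsilon_s,c_s)$, $1\le s\le M$, be independent. Let $y_s$ be vectors in a Euclidean space and $S=\sum_s\upsilon_sy_sy_s^\top$. If $e^{2t}\ge2M$ and $\Delta>0$ satisfies
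\[
\Delta\ge\max\Big\{\sqrt{\tr S},\ 2\sqrt{t\lambda_{\max}(S)},\ 6t\max_sc_s\|y_s\|\Big\},
\]
then $\E\exp\big(t\|\sum_sX_sy_s\|/\Delta\big)\le2e^{5t/2}$.
\end{lemma}

\section{Estimation and its asymptotic properties}
We observe $\tilde d_i=d_i+e_i$. The $e_i$ are $\sG(\upsilon,c)$, independent of each other and of the graph, and need not be identically distributed. The moment estimator $\ha$ solves $\Phi(\alpha)=\tilde d$. The linear approximation to its error is
\[
z=V^{-1}(\tilde d-\E d).
\]

\begin{assumption}\label{A1}
Each $\mu_{ij}$ is twice continuously differentiable with $\mu_{ij}'>0$ on $\R$. The number $K\ge1$ is such that, for all $i\ne j$,
\begin{equation}\label{curv}
|\mu_{ij}''(\alpha_i^*+\alpha_j^*+t)|\le2Kw_{ij}\quad\text{for }|t|\le1/K.
\end{equation}
Moreover $p_{ij}(1-p_{ij})\le w_{ij}$.
\end{assumption}
Monotonicity makes the parameter identifiable, and \eqref{curv} always holds for large enough $K$. The last requirement is a choice of scale: replacing $\mu_{ij}(x)$ by $\mu_{ij}(Ax)$ and $\alpha$ by $\alpha/A$ multiplies $w_{ij}$ and $K$ by $A$. The three examples satisfy it without rescaling.

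\begin{theorem}[Consistency]\label{T1}
There is an absolute constant $\eta_0>0$ such that the following holds under Assumption \ref{A1}. If $Kr_n\le\eta_0$, then with probability at least $1-n^{-2}$ the estimator $\ha$ exists, is unique, and satisfies
\[
\|\ha-\alpha^*\|_\infty\le Cr_n,\qquad \|\ha-\alpha^*-z\|_\infty\le CKr_n^2 .
\]
\end{theorem}

The second-order term can exceed the standard error of a well-determined coordinate or of an average. To remove it we suppose that the noise laws are known, as they are for a published privacy mechanism.

Define a Markov chain on $\R^n$ as follows. From the state $\alpha$, simulate a graph with edge probabilities $\min\{1,\mu_{ij}(\alpha_i+\alpha_j)\}$, add fresh noise to its degrees, and solve the moment equation. Move to the solution if it exists and lies within $\ell_\infty$-distance one of $\alpha$. Otherwise stay at $\alpha$. Start the chain at $\alpha^{(0)}=\ha$ and set
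\begin{equation}\label{corr}
\ca=\sum_{j=1}^{J}(-1)^{j-1}\binom Jj\,\E\big(\alpha^{(j-1)}\mid\ha\big),\qquad J=\lceil\log n\rceil .
\end{equation}
This is a function of $\tilde d$, so it has no further privacy cost. It requires no knowledge of $\lambda$ or $K$. If $\ha$ does not exist, set $\ha=\ca=0$.

\begin{assumption}\label{A2}
Each map $t\mapsto\mu_{ij}(\alpha_i^*+\alpha_j^*+t)$ is at most one on $[-1/K,1/K]$ and extends holomorphically to the complex disc $|t|\le1/K$, where \eqref{curv} still holds.
\end{assumption}
Inequality \eqref{curv} holds on the disc if $|\mu''/\mu'|\le K/2$ there. In the three examples this ratio is $1$, $-\tanh(x/2)$ and $1-e^x$. So both assumptions hold with $K=2$ for $M_{\rm logit}$, and with $K=2+2\max_{i\ne j}e^{\alpha_i^*+\alpha_j^*+1}$ for $M_{\rm cloglog}$. For $M_{\log}$ with $K=2$, Assumption \ref{A1} always holds, and Assumption \ref{A2} holds if all $\alpha_i^*+\alpha_j^*\le-1/2$.

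\begin{theorem}[Asymptotic normality]\label{T2}
There is an absolute constant $\eta_1>0$ such that the following holds under Assumptions \ref{A1} and \ref{A2}. If $Kr_n\log n\le\eta_1$, there is an event $\mathcal A$ of probability at least $1-n^{-2}$ such that, for every $u\in\R^n$,
\begin{equation}\label{main}
\E\Big[\{u^\top(\ca-\alpha^*-z)\}^2\,1_{\mathcal A}\Big]\le C(Kr_n)^2\Big(1+\frac{\kappa_n^2}{\lambda}\Big)\,u^\top V^{-1}u .
\end{equation}
If $K^{3/2}r_n\log n\to0$, this has the following consequences.

{\rm(a)} With $\nu=1+(\upsilon+c^2)/\lambda$, for each $i$,
\[
v_{ii}(\ca_i-\alpha_i^*)=(d_i-\E d_i)+e_i+o_p\big(\sqrt{\nu\Sigma_{ii}}\big).
\]

{\rm(b)} If also $K(\upsilon+c^2)=o(\lambda)$, then for every deterministic sequence of nonzero $u\in\R^n$,
\[
\frac{u^\top(\ca-\alpha^*)}{(u^\top V^{-1}\Sigma V^{-1}u)^{1/2}}\xrightarrow{d}N(0,1).
\]
The same holds with $V$ and $\Sigma$ evaluated at $\ha$. For fixed $k$, the vector $\big(v_{ii}\Sigma_{ii}^{-1/2}(\ca_i-\alpha_i^*)\big)_{i\le k}$ converges in distribution to $N(0,I_k)$.
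\end{theorem}

In $M_{\rm logit}$ the variance in (b) is $u^\top V^{-1}u$, the Cram\'er--Rao bound when the entire graph is observed. The factor $v_{ii}\Sigma_{ii}^{-1/2}$ then equals the factor $v_{ii}^{1/2}$ used by \citet{LWLG}. For other links the two differ: in $M_{\log}$ with all $p_{ij}=p$, one has $\Sigma_{ii}=(1-p)v_{ii}$. Part (a) also covers noise that is too large to neglect. The proof shows that the expectations in \eqref{corr} may be replaced by averages over polynomially many simulated chains.

Our last theorem concerns the parameter space of \citet{LWLG},
\[
D=\{\alpha:|\alpha_i+\alpha_j|\le Q_n\text{ for all }i\ne j\},
\]
restricted in $M_{\log}$ to nonpositive sums. Put
\[
m_n=ne^{-Q_n},\qquad r_n^*=\sqrt{\frac{\log n}{m_n}}+\frac{\kappa_n}{m_n}.
\]

\begin{theorem}[Optimality]\label{T3}
Consider $M_{\rm logit}$ or $M_{\log}$, with $n\ge16$ and $Q_n\ge2$. Let the $e_i$ share one of the laws in Example \ref{ex:noise}, with $(\upsilon,c)$ as given there. There is an absolute constant $\eta_2>0$ such that every estimator $\bar\alpha=\bar\alpha(\tilde d)$ satisfies
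\[
\sup_{\alpha^*\in D}\pr\big(\|\bar\alpha-\alpha^*\|_\infty\ge\eta_2\min\{1,r_n^*\}\big)\ge\tfrac12 .
\]
\end{theorem}

\section{Applications}
\subsection{The symmetric parameter space}
Since $\sum_{i<j}(y_i+y_j)^2\ge(n-2)\|y\|_2^2$, we have $\lambda\ge(n-2)\min w_{ij}$. On $D$, $\min w_{ij}\ge e^{-Q_n}/4$ in $M_{\rm logit}$ and $M_{\log}$. In $M_{\rm cloglog}$, $\min w_{ij}\ge e^{Q_n-e^{Q_n}}$ and $K\le Ce^{Q_n}$. Substituting these bounds gives the following.

\begin{corollary}\label{cor}
Let $\alpha^*\in D$.

{\rm(a)} In $M_{\rm logit}$ and $M_{\log}$, if $\log n+\kappa_n=o(m_n)$, then $\|\ha-\alpha^*\|_\infty=O_p(r_n^*)=o_p(1)$.

{\rm(b)} In $M_{\rm logit}$, and in $M_{\log}$ with all $\alpha_i^*+\alpha_j^*\le-1/2$, the conclusions of Theorem \ref{T2} hold if $\log^3n+\upsilon+c^2+c\log^2n=o(m_n)$.

{\rm(c)} In $M_{\rm cloglog}$, $\ha$ is uniformly consistent if $e^{Q_n+e^{Q_n}}=o\{n/(\log n+\kappa_n)\}$. For bounded $(\upsilon,c)$, the conclusions of Theorem \ref{T2} hold if $Q_n\le\log\log n-\delta$ for a fixed $\delta>0$.
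\end{corollary}

By Theorem \ref{T3}, the rate in (a) is minimax, and its condition is necessary for consistency over $D$. The first condition in (c) has the form of \eqref{old}, with the exponent $1/34$ raised to $1$ and $\sqrt{n\log n}$ lowered to $\log n$.

The level $\log\log n$ in (c) is also exact. Take all sums $\alpha_i+\alpha_j$ equal to $\log\log n+\delta$, and then lower $\alpha_1$ by $\delta/2$. Under both parameters vertex 1 is joined to all others with probability tending to one, so the two cannot be distinguished.

The next result shows why the correction \eqref{corr} is needed.

\begin{proposition}\label{P1}
Consider $M_{\rm logit}$ with bounded $(\upsilon,c)$.

{\rm(a)} If $\alpha^*\in D$ and $e^{Q_n}=o(\sqrt n/\log n)$, then $\big(v_{ii}^{1/2}(\ha_i-\alpha_i^*)\big)_{i\le k}\xrightarrow{d}N(0,I_k)$ for fixed $k$.

{\rm(b)} If $e^{Q_n}=\sqrt n$ and $\alpha^*=(Q_n/2)(1,-1,\dots,-1)^\top$, then $v_{11}^{1/2}(\ha_1-\alpha_1^*)\xrightarrow{d}N(1/4,1)$.
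\end{proposition}

\subsection{Heterogeneous configurations}
\begin{example}[Arbitrary degree heterogeneity]
In any of the three models, suppose that all $\alpha_i^*+\alpha_j^*\le0$ and that $d_*=\min_i\E d_i\ge4$. Put $\theta_i=e^{\alpha_i^*}$ and $\Theta=\sum_i\theta_i$. Then $w_{ij}\ge\theta_i\theta_j/4$, so
\[
4y^\top Vy\ge\sum_i\theta_i(\Theta-2\theta_i)y_i^2+(\theta^\top y)^2 .
\]
Since $d_*\le\theta_{\min}\Theta$ and $\theta_{\min}\theta_{\max}\le1$, we have $\theta_{\max}\le\Theta/4$. Hence $\lambda\ge d_*/8$, and $K$ is bounded. Uniform consistency therefore needs only $d_*\gg\log n+\kappa_n$, whatever the other expected degrees are. For comparison, Theorem 8 of \citet{FJTY} uses the whole noiseless graph and assumes $\theta_{\max}\to0$ and $\theta_{\min}^2\Theta\gg\sqrt{\log n}$.
\end{example}

\begin{example}[Parameters of polynomial size]
In $M_{\rm logit}$ let $n=(2q+1)m$ with $m\ge3$, and let each integer in $[-q,q]$ be the parameter of $m$ vertices. Thus $Q_n=2q$. From a level $k>0$ follow the levels $k,-(k-1),k-2,\dots,0$, and proceed symmetrically from $k<0$. Pick a uniformly random vertex in each level visited.

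Edges between consecutive levels of this path have $w_{ij}>1/6$. So the expected sum of $(y_i+y_j)^2$ along the path is at most $6y^\top Vy/m^2$. The mean of $y_i^2$ over level $0$ is at most $4y^\top Vy/\{m(m-2)\}\le12y^\top Vy/m^2$. By Cauchy--Schwarz, the mean of $y_i^2$ over any level is at most $18(q+1)y^\top Vy/m^2$. Hence $\lambda\ge n/\{18(2q+1)^3\}$. For bounded $(\upsilon,c)$, consistency holds if $Q_n=o\{(n/\log n)^{1/3}\}$, and Theorem \ref{T2} applies if $Q_n=o(n^{1/3}/\log n)$.
\end{example}

\section{Summary and discussion}
One eigenvalue of the Jacobian, together with the curvature of the link, controls estimation from a noisy degree sequence. For the logit and log links the moment estimator is minimax on $D$ throughout the range in which consistency is possible. Its bias obstructs inference in a large part of that range, and the iterated bootstrap removes the obstruction for all linear combinations.

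Some questions remain. The condition $r_n\to0$ is sharp in the worst case, but we do not claim that it is necessary for each individual sequence of parameters. Theorem \ref{T2} needs an analytic link and costs a factor $\log n$ in the condition on $r_n$. We do not know whether that factor can be removed. Finally, our bound on the number of simulated chains is crude, and we have not studied finite-sample performance.

\section{Appendix}
\subsection{Proofs in Section 2}
\begin{proof}[Proof of Lemma \ref{lem:vec}]
Put $Y=\sum_sX_sy_s$ and $\beta=\sqrt t/\Delta$. Let $\pi$ be the standard Gaussian measure, and let
\[
\Omega_k=\{g:|\langle g,y_s\rangle|\le k\sqrt t\,\|y_s\|\text{ for all }s\}.
\]
For $g\in\Omega_3$ we have $c_s\beta|\langle g,y_s\rangle|\le1/2$, so $\E e^{\beta\langle g,Y\rangle}\le e^{\beta^2\langle g,Sg\rangle}$. Since $2\beta^2\lambda_{\max}(S)\le1/2$,
\[
\E\int_{\Omega_3}e^{\beta\langle g,Y\rangle}d\pi(g)\le\det(I-2\beta^2S)^{-1/2}\le e^{2\beta^2\tr S}\le e^{2t}.
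\]
Let $\theta$ be a unit vector with $\langle\theta,Y\rangle=\|Y\|$. Then $\sqrt t\,\theta+\Omega_2\subset\Omega_3$. The set $\Omega_2$ is symmetric, and $\pi(\Omega_2)\ge1-Me^{-2t}\ge1/2$. A change of variables gives
\[
\int_{\Omega_3}e^{\beta\langle g,Y\rangle}d\pi\ge e^{t\|Y\|/\Delta-t/2}\int_{\Omega_2}e^{\langle g,\beta Y-\sqrt t\theta\rangle}d\pi\ge\tfrac12e^{t\|Y\|/\Delta-t/2}.
\]
Combining the two displays proves the lemma.
\end{proof}

\subsection{Proofs in Section 3}
\subsubsection{Preliminaries}
Until the end of the proof of Theorem \ref{T2}, Assumption \ref{A1} holds and $Kr_n\le1/3$. For $|t|\le1/K$, \eqref{curv} gives
\begin{equation}\label{taylor}
|\mu_{ij}(\alpha_i^*+\alpha_j^*+t)-p_{ij}-w_{ij}t|\le Kw_{ij}|t|^2,\qquad
|\mu_{ij}'(\alpha_i^*+\alpha_j^*+t)-w_{ij}|\le2Kw_{ij}|t|.
\end{equation}
Taking $t=-1/(2K)$ shows that $w_{ij}\le4Kp_{ij}\le4K$. In particular $\lambda\le v_{ii}\le4Kn$. Under Assumption \ref{A2}, \eqref{taylor} holds for complex $t$, and taking $t=1/(2K)$ as well gives
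\begin{equation}\label{sigma}
w_{ij}\le4K\min(p_{ij},1-p_{ij}),\qquad V/(8K)\preceq\Sigma\preceq V .
\end{equation}

Let $L$ be the Laplacian, $(Lf)_i=\sum_{j\ne i}w_{ij}(f_i-f_j)$, and put
\[
\gamma=\frac{\lambda}{2\log n},\qquad G=(L+\gamma I)^{-1}.
\]
Then $\gamma\ge1/(2r_n^2)\ge4K\ge w_{ij}$. The matrix $G$ is symmetric, has positive entries, and has row sums $1/\gamma$. For $y\in\mathbb C^n$ define
\[
\Gamma_i(y)=\sum_{j\ne i}w_{ij}|y_i+y_j|^2,\qquad N_k(y)^2=|y_k|^2+(G\Gamma(y))_k,\qquad N(y)=\max_kN_k(y).
\]
Each $N_k$ is a Hilbert norm, and $N(y)\ge\|y\|_\infty$. We also use the norm given by $\|y\|_V^2=\bar y^\top Vy=\frac12\sum_i\Gamma_i(y)$, and write $\|\cdot\|_*$ for its dual norm on linear functionals.

Expanding the square gives $\Gamma(y)=2\operatorname{Re}(\bar y\circ Vy)-L|y|^2$. Since $GL=I-\gamma G$,
\begin{equation}\label{id}
N_k(y)^2=\Big(G\big[2\operatorname{Re}(\bar y\circ Vy)+\gamma|y|^2\big]\Big)_k .
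\end{equation}

\begin{lemma}\label{lem:norm}
For all $y,f\in\mathbb C^n$,
\[
\lambda N(y)^2/5\le\|y\|_V^2\le Kn^2N(y)^2,\qquad N(V^{-1}f)\le3\,\big\|G|f|\big\|_\infty .
\]
\end{lemma}
\begin{proof}
For real $x$,
\[
x^\top(L+\gamma I)x\ge\sum_{j\ne k}\{w_{kj}(x_k-x_j)^2+\gamma x_j^2\}\ge x_k^2\sum_{j\ne k}\frac{w_{kj}\gamma}{w_{kj}+\gamma}\ge\frac{\lambda x_k^2}2 .
\]
So the diagonal entries of the positive definite matrix $G$, and hence all its entries, are at most $2/\lambda$. With $|y_k|^2\le\|y\|_V^2/\lambda$ this proves the first inequality. The second follows from $\sum_k(G\Gamma(y))_k=2\|y\|_V^2/\gamma$ and $\gamma\le2Kn$.

For small $t>0$ we have $\|I-tV\|_\infty=1$, so $\|e^{-tV}\|_\infty\le1$ for all $t\ge0$. Also $\|e^{-tV}\|_\infty\le\sqrt n\,e^{-\lambda t}$. Integrating the smaller bound gives
\[
\|V^{-1}\|_\infty\le(1+\tfrac12\log n)/\lambda\le1/\gamma .
\]
Put $x=(V+\gamma I)^{-1}f$ and $A=\|G|f|\|_\infty$. The triangle inequality in each row gives $(L+\gamma I)|x|\le|f|$, so $|x|\le G|f|$. Thus $y=V^{-1}f=x+\gamma V^{-1}x$ has $\|y\|_\infty\le2A$. Now \eqref{id} gives $N_k(y)^2\le4A^2+4A^2$.
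\end{proof}

Put $h=1/(24K)$ and $B_t=\{x\in\mathbb C^n:N(x)<t\}$. Define
\[
R(y)=\Phi(\alpha^*+y)-\Phi(\alpha^*)-Vy .
\]

\begin{lemma}\label{lem:inv}
For each real $x\in B_h$ there is a real vector $\Psi(x)$ with
\[
\Phi(\alpha^*+\Psi(x))=\Phi(\alpha^*)+Vx,\qquad N(\Psi(x))\le2N(x),\qquad N(\Psi(x)-x)\le12KN(x)^2 .
\]
Under Assumption \ref{A2}, $\Psi$ extends holomorphically to $B_h$ with the same properties. Moreover $\Psi'(0)=I$ and $\|\Psi'(x)v\|_V\le\frac32\|v\|_V$.
\end{lemma}
\begin{proof}
Let $N(y)\le2h$, with $y$ real unless Assumption \ref{A2} holds. By \eqref{taylor},
\[
|R(y)|\le K\Gamma(y),\qquad |(R'(y)v)_i|\le2K\sqrt{\Gamma_i(y)\Gamma_i(v)}.
\]
Lemma \ref{lem:norm} and Cauchy--Schwarz give
\[
N(V^{-1}R(y))\le3KN(y)^2,\qquad N(V^{-1}R'(y)v)\le6KN(y)N(v)\le N(v)/2 .
\]
So $y\mapsto x-V^{-1}R(y)$ maps $\{N(y)\le2N(x)\}$ into itself and is a contraction there. Its fixed point $\Psi(x)$ has the three stated properties, and the third gives $\Psi'(0)=I$.

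Under Assumption \ref{A2}, the iterates started from zero are holomorphic in $x$ and converge uniformly, so $\Psi$ is holomorphic. By \eqref{taylor}, $|v_1^\top R'(y)v_2|\le4K\|y\|_\infty\|v_1\|_V\|v_2\|_V$. Hence $V^{-1}R'(y)$ has operator norm at most $8Kh=1/3$ for $\|\cdot\|_V$. Since $\Psi'=\{I+V^{-1}R'(\Psi)\}^{-1}$, the last bound follows.
\end{proof}

From now on the index $s$ runs over pairs $\{i,j\}$ and single vertices $i$. Let $\chi_s\in\{0,1\}^n$ be the indicator of $s$, and put $\varphi_s=V^{-1}\chi_s$. Since $V=\sum_{\rm pairs}w_s\chi_s\chi_s^\top$, every linear functional $\Lambda$ satisfies
\begin{equation}\label{frame}
\sum_{\rm pairs}w_s|\Lambda\varphi_s|^2=\|\Lambda\|_*^2,\qquad \sum_i|\Lambda\varphi_i|^2\le\|\Lambda\|_*^2/\lambda .
\end{equation}
Also $\|\varphi_s\|_V^2\le2/\lambda$.

Call $Y=\sum_sX_s\varphi_s$ an \emph{admissible sum} if the $X_s$ are independent complex variables whose real and imaginary parts are $\sG(36w_s,2)$ for pairs and $\sG(2\upsilon,c)$ for vertices. The vector $z$ is an admissible sum.

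\begin{lemma}\label{lem:conc}
An admissible sum satisfies $\pr\{N(Y)>Cr_nx\}\le n^{-x}$ for all $x\ge1$. Consequently $\|N(Y)\|_{L^q}\le Cr_n$ for $1\le q\le4J$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:vec} to the real and imaginary parts of $Y$ in the space $(\R^n,N_k)$, with $t=2\log n$. We have $\sum_{\rm pairs}w_s\varphi_s\chi_s^\top=I$ and $\sum_{\rm pairs}w_s\varphi_s\varphi_s^\top=V^{-1}$. The corresponding unweighted sums over vertices are $V^{-1}$ and $V^{-2}$. So \eqref{id} gives
\[
\sum_{\rm pairs}w_sN_k(\varphi_s)^2\le\frac2\gamma+\frac1\lambda\le\frac{5\log n}\lambda,\qquad
\sum_iN_k(\varphi_i)^2\le\frac2{\gamma\lambda}+\frac1{\lambda^2}\le\frac{5\log n}{\lambda^2}.
\]
Hence $\tr S\le Cr_n^2$. By Lemma \ref{lem:norm}, a functional of norm one for $N_k$ has $\|\Lambda\|_*^2\le5/\lambda$. Then \eqref{frame} gives $t\lambda_{\max}(S)\le Cr_n^2$. Finally $N_k(\varphi_s)\le\sqrt{10}/\lambda$, so $t\max_sc_sN_k(\varphi_s)\le Cr_n$.

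We may therefore take $\Delta=Cr_n$. Markov's inequality and a union bound over $k$ and the two parts give $\pr\{N(Y)>10\Delta x\}\le4n^{6-10x}\le n^{-x}$. The moment bound follows by integrating this tail.
\end{proof}

We also record that $V^{-1}$ is well approximated by a diagonal matrix in each coordinate. Write $\xi=\tilde d-\E d$. Row $i$ of $Vz=\xi$ reads $v_{ii}z_i-\xi_i=-\sum_{j\ne i}w_{ij}z_j$. We have $\operatorname{cov}(z)\preceq(1+\upsilon/\lambda)V^{-1}$, $\sum_{j\ne i}w_{ij}^2\le4Kv_{ii}$ and $\lambda\ge8K$. Hence
\begin{equation}\label{diag}
\E(v_{ii}z_i-\xi_i)^2\le\frac{4Kv_{ii}}\lambda\Big(1+\frac\upsilon\lambda\Big),\qquad
(V^{-1})_{ii}\le\frac1{v_{ii}-4Kv_{ii}/\lambda}\le\frac2{v_{ii}},
\end{equation}
where the second bound uses the Schur complement formula.

\subsubsection{Proof of Theorem \ref{T1}}
Since every $\mu_{ij}$ is strictly increasing and $n\ge3$, we have $(\alpha-\alpha')^\top\{\Phi(\alpha)-\Phi(\alpha')\}>0$ for $\alpha\ne\alpha'$. So the moment equation has at most one solution. By Lemma \ref{lem:conc}, $N(z)\le Cr_n$ with probability at least $1-n^{-2}$, and $Cr_n<h$ if $\eta_0$ is small. On this event $\ha=\alpha^*+\Psi(z)$, and Lemma \ref{lem:inv} gives both bounds. \qed

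\subsubsection{Proof of Theorem \ref{T2}}
Assumption \ref{A2} is now in force. We first prove three lemmas. The first gives a probabilistic meaning to a Bernoulli law with a complex parameter.

\begin{lemma}\label{lem:bern}
For $q\in\mathbb C$ with $|q|\le1$ there is a complex random variable $\zeta$ with $|\zeta|\le3$ and $\E|\zeta|^2=9|q|$, such that $\E H(\zeta)=(1-q)H(0)+qH(1)$ for every polynomial $H$.
\end{lemma}
\begin{proof}
Put mass $1-|q|$ at zero. On the circle $|\zeta|=3$, use the density $|q|+2\operatorname{Re}\{q/(\zeta-1)\}$ with respect to the uniform probability measure. It is nonnegative because $|\zeta-1|\ge2$. The expansion $1/(\zeta-1)=\sum_{l\ge1}\zeta^{-l}$ shows that the circle has mass $|q|$ and that $\E\zeta^k=q$ for all $k\ge1$.
\end{proof}

The second lemma bounds a sum of squared finite differences by the gradient at one random point.

\begin{lemma}\label{lem:phase}
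Let $H$ be a holomorphic polynomial on $\mathbb C^n$, and let $x,y_1,\dots,y_M\in\mathbb C^n$. Put $\Xi=\sup_{\|\Lambda\|_*\le1}\sum_m|\Lambda y_m|^2$. If $\omega_1,\dots,\omega_M$ are independent and uniform on the unit circle, then
\[
\sum_m|H(x+y_m)-H(x)|^2\le2\,\Xi\ \E\Big\|H'\Big(x+\sum_m\omega_my_m\Big)\Big\|_*^2 .
\]
\end{lemma}
\begin{proof}
Write $H'(x+ty_m)y_m=\sum_{l\ge0}\beta_lt^l$. Then
\[
|H(x+y_m)-H(x)|^2=\Big|\sum_l\frac{\beta_l}{l+1}\Big|^2\le2\sum_l|\beta_l|^2=2\,\E|H'(x+\omega_my_m)y_m|^2 .
\]
By the mean value property, $H'(x+\omega_my_m)y_m$ is the conditional expectation of $H'(x+\sum_k\omega_ky_k)y_m$ given $\omega_m$. Apply Jensen's inequality and sum over $m$.
\end{proof}

To bound $\Xi$ we use the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp}. It says that a sum $W$ of independent positive semidefinite $n\times n$ matrices, each of norm at most $A$, with $\E W\preceq mI$, satisfies $\pr\{\lambda_{\max}(W)\ge x\}\le n(em/x)^{x/A}$ for $x\ge m$.

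Suppose that the list $(y_m)$ is formed by independently keeping or discarding vectors $t_s\varphi_s$, where $s$ is a pair and $|t_s|\le4$. Repetitions are allowed, provided the expected number of kept vectors with index $s$ is at most $2w_s$. Then $\Xi\le16\lambda_{\max}(W)$, where $W$ is the sum of $V^{-1/2}\chi_s\chi_s^\top V^{-1/2}$ over the kept vectors. We may take $m=2$ and $A=1/\log n$, so $\pr\{\lambda_{\max}(W)\ge x\}\le n^{1-x}$ for $x\ge2e^2$. Thus
\begin{equation}\label{xi}
\|\Xi\|_{L^2}\le C .
\end{equation}

We next continue one bootstrap step to complex parameters. For $x\in B_h$ and a pair $s$, put $p_s(x)=\mu_s\{\chi_s^\top(\alpha^*+\Psi(x))\}$. Since $|\chi_s^\top\Psi(x)|\le1/(6K)$, Lemma \ref{lem:inv}, \eqref{taylor} and \eqref{sigma} give
\begin{equation}\label{px}
x=\sum_{\rm pairs}\{p_s(x)-p_s\}\varphi_s,\qquad |p_s(x)-p_s|\le\frac{w_s}{4K}\le\min(p_s,1-p_s)\le2w_s .
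\end{equation}
Let $\E_x$ denote summation over $(a_s)\in\{0,1\}^{\binom n2}$ with the complex weights $\prod_sp_s(x)^{a_s}\{1-p_s(x)\}^{1-a_s}$, combined with expectation over the noise. Put
\[
Y=\sum_{\rm pairs}\{a_s-p_s(x)\}\varphi_s+\sum_ie_i\varphi_i .
\]
For real $x$, $\E_x$ is an ordinary expectation, under which $Y$ is admissible.

For complex $x$ we use Lemma \ref{lem:bern}. If $p_s\le1/2$, replace $a_s$ by $\zeta_s$ with $q=p_s(x)$. Otherwise replace it by $1-\zeta_s$ with $q=1-p_s(x)$. Take the $\zeta_s$ independent. By \eqref{px}, $|q|\le\min(1,4w_s)$. Hence, on polynomials in the $a_s$ and $e_i$, $\E_x$ agrees with a true expectation under which $Y$ is admissible and $|a_s|,|1-a_s|\le4$.

For $g$ holomorphic on $B_h$ define
\[
|g|_t=\sup_{x\in B_t}\|g'(x)\|_*,\qquad H_x^g(y)=\sum_{l=0}^J\frac{g^{(l)}(x)[y^l]}{l!},\qquad \cB g(x)=\E_xH_x^g(Y)-g(x).
\]
The operator $\cB$ is linear, and $\cB g$ is holomorphic on $B_h$. If $N(x)+\delta\le t$, Cauchy's estimate applied to $g'$ gives
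\begin{equation}\label{cauchy}
\big\|g^{(l+1)}(x)[y^l,\cdot\,]\big\|_*/l!\le|g|_t\{N(y)/\delta\}^l\qquad(l\ge0).
\end{equation}
Put $\psi_\delta(y)=\sum_{l=1}^J\{N(y)/\delta\}^l$. Suppose that each of $Y$ and $Y'$ is admissible, possibly after conditioning on other variables. By Lemma \ref{lem:conc} and Minkowski's inequality there is a $C_1$ such that
\begin{equation}\label{psi}
\|\psi_\delta(Y+Y')\|_{L^4}\le C_1r_n/\delta\qquad\text{for }\delta\ge C_1r_n .
\end{equation}

\begin{lemma}\label{lem:B}
If $C_1r_n\le\delta<t\le h$, then $|\cB g|_{t-\delta}\le C(r_n/\delta)\,|g|_t$.
\end{lemma}
\begin{proof}
Normalise $|g|_t=1$. Fix $x\in B_{t-\delta}$ and $v$ with $\|v\|_V=1$, and let $\dot p_s=p_s'(x)v$. All sums in this proof are over pairs. Differentiating \eqref{px} gives $v=\sum_s\dot p_s\varphi_s$. By \eqref{taylor} and Lemma \ref{lem:inv},
\begin{equation}\label{pdot}
\sum_s|\dot p_s|^2/w_s\le(4/3)^2\|\Psi'(x)v\|_V^2\le4 .
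\end{equation}

By \eqref{px}, for fixed $(a_s)$ and $(e_i)$ the vector $x+Y$ does not depend on $x$. So the derivative of $H_x^g(Y)$ in the direction $v$ telescopes to $g^{(J+1)}(x)[Y^J,v]/J!$. The weights are affine in each $p_s(x)$. With $H(y)=H_x^g(y)-g'(x)y$ we obtain
\[
(\cB g)'(x)v=\frac{\E_xg^{(J+1)}(x)[Y^J,v]}{J!}+\sum_s\dot p_s\,\E_x\big[H(Y+(1-a_s)\varphi_s)-H(Y-a_s\varphi_s)\big].
\]
Here the term $-g'(x)v$ has been absorbed into $H$ by means of $v=\sum_s\dot p_s\varphi_s$. All integrands are polynomials, so we may pass to the true expectation described above.

The first term is at most $C_1r_n/\delta$ in modulus, by \eqref{cauchy} and \eqref{psi}. For the second, by \eqref{pdot} and Cauchy--Schwarz it suffices to show that
\begin{equation}\label{goal}
\E\sum_sw_s|H(Y+t_s\varphi_s)-H(Y)|^2\le C(r_n/\delta)^2
\end{equation}
for each of the choices $t_s=1-a_s$ and $t_s=-a_s$.

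Condition on $(a_s)$ and $(e_i)$. Take $\lceil w_s\rceil$ copies of $t_s\varphi_s$, and keep each independently with probability $w_s/\lceil w_s\rceil$. Apply Lemma \ref{lem:phase} at the point $Y$ to the kept vectors, and average. The left side of \eqref{goal} is then at most $2\E\{\Xi\,\|H'(Y+Y')\|_*^2\}$, where $Y'$ is the sum of the kept vectors with random phases.

The sum $Y'$ is conditionally admissible. By \eqref{cauchy}, $\|H'(y)\|_*\le\psi_\delta(y)$ for all $y$. Cauchy--Schwarz, \eqref{xi} and \eqref{psi} now give \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Normalise $u^\top V^{-1}u=1$, so that $\|u^\top\|_*=1$. From $\lambda\le4Kn$ we get $(Kr_n)^2\ge K/(4n)$. Hence $K\le4n$, and errors of order $n^{-1}$ in $u^\top\ca$ do not affect \eqref{main}.

Let $\rho=C_2r_n$ be such that $\pr\{N(Y)>\rho\}\le n^{-20}$ for every admissible sum, and put $\mathcal A=\{N(z)\le\rho\}$. By taking $\eta_1$ small we ensure that
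\[
J\rho\le h/8,\qquad 4\rho/h\le e^{-20},\qquad h/(2J)\ge C_1r_n .
\]

\emph{Step 1: the iterates of $\cB$.} Put $f_0=u^\top\Psi$ and $f_j=\cB^jf_0$. Then $|f_0|_h\le3/2$. Applying Lemma \ref{lem:B} $j$ times with $\delta=h/(2j)$ gives
\[
|f_j|_{h/2}\le\tfrac32(C_3jKr_n)^j\qquad(1\le j\le J).
\]
We may assume that $C_3JKr_n\le e^{-10}$. Then
\begin{equation}\label{sumf}
\sum_{j=1}^J|f_j|_{h/2}\le2C_3Kr_n\le1,\qquad |f_{J-1}|_{h/2}\le Cn^{-10}.
\end{equation}
Lemma \ref{lem:norm} gives $\|y\|_V\le nN(y)/h$. Integrate \eqref{cauchy} along a segment, with $t=h/2$ and $\delta=h/4$, and use \eqref{psi}. For any holomorphic $g$, any $x$ with $N(x)\le h/4$ and any admissible $Y$, this yields
\begin{equation}\label{trunc}
\|H_x^g(Y)-g(x)\|_{L^2}\le n|g|_{h/2},\qquad
\sup_{N(y)\le\rho}|g(x+y)-H_x^g(y)|\le2n^{-19}|g|_{h/2}.
\end{equation}
In particular $|f_J(0)|\le n|f_{J-1}|_{h/2}\le Cn^{-9}$.

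\emph{Step 2: comparison with the chain.} Let $T$ be the transition operator of the chain. Put $U_0(\alpha)=u^\top(\alpha-\alpha^*)$ and $U_j=(T-I)^jU_0$. The identity $\sum_{j=0}^{J-1}(I-T)^j=\sum_{j=1}^J(-1)^{j-1}\binom JjT^{j-1}$ shows that, on $\mathcal A$,
\[
u^\top(\ca-\alpha^*)=\sum_{j=0}^{J-1}(-1)^jU_j(\ha).
\]
A step $y$ of the chain has $\|y\|_\infty\le1$, so $|u^\top y|\le\|y\|_V\le(8Kn^2)^{1/2}\le6n^{3/2}$. By induction, one step changes $U_j$ by at most $2^j\cdot6n^{3/2}$. Note that $2^J\le2n$.

For $0\le j\le J$ define
\[
\tau_j=\sup\big\{|U_j(\alpha^*+\Psi(x))-f_j(x)|:\ x\in\R^n,\ N(x)\le h/4-j\rho\big\},
\]
so that $\tau_0=0$. Let $j<J$, let $x$ be real with $N(x)\le h/4-(j+1)\rho$, and take one step from $\alpha=\alpha^*+\Psi(x)$ to $\alpha'$. The simulated noisy degree vector is $\Phi(\alpha^*)+V(x+Y)$, with $Y$ distributed as under $\E_x$. We have
\[
U_{j+1}(\alpha)=\E_x\{U_j(\alpha')-U_j(\alpha)\},\qquad f_{j+1}(x)=\E_x\{H_x^{f_j}(Y)-f_j(x)\}.
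\]

If $N(Y)\le\rho$, the moment equation has the solution $\alpha^*+\Psi(x+Y)$. It lies within $\ell_\infty$-distance $4h<1$ of $\alpha$, so it equals $\alpha'$. By \eqref{trunc}, the two integrands then differ by at most $2\tau_j+Cn^{-19}$. The event $N(Y)>\rho$ contributes at most $12n^{5/2}n^{-20}$ to the first expectation. By Cauchy--Schwarz and \eqref{trunc}, it contributes at most $Cn\cdot n^{-10}$ to the second. Therefore $\tau_{j+1}\le2\tau_j+Cn^{-9}$, and $\sum_{j<J}\tau_j\le Cn^{-8}$.

Put $g=\sum_{j<J}(-1)^jf_j$, so that $|g|_{h/2}\le3$. On $\mathcal A$ we have $\ha=\alpha^*+\Psi(z)$ and $N(z)\le h/4-J\rho$. Using \eqref{trunc} again, we get
\begin{equation}\label{rep}
u^\top(\ca-\alpha^*-z)=H(z)+O(n^{-8})\quad\text{on }\mathcal A,\qquad\text{where } H(y)=H_0^g(y)-u^\top y .
\end{equation}

\emph{Step 3: the mean and variance of $H(z)$.} The sum defining $g$ telescopes to give $g+\cB g=f_0+(-1)^{J-1}f_J$. Since $f_0(0)=0$ and $\E z=0$,
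\[
|\E H(z)|=|g(0)+\cB g(0)|=|f_J(0)|\le Cn^{-9}.
\]
Since $f_0'(0)=u^\top$, \eqref{sumf} and \eqref{cauchy} give
\begin{equation}\label{grad}
\|H'(y)\|_*\le CKr_n+3\psi_{h/2}(y)\qquad(y\in\mathbb C^n).
\end{equation}
Write $z=\sum_sX_s\varphi_s$, let $(X_s')$ be an independent copy of $(X_s)$, and put $y_s=(X_s'-X_s)\varphi_s$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} and Lemma \ref{lem:phase} give
\[
\var H(z)\le\frac12\E\sum_s|H(z+y_s)-H(z)|^2\le\E\Big\{\Xi\,\Big\|H'\Big(z+\sum_s\omega_sy_s\Big)\Big\|_*^2\Big\}.
\]
For a pair, $\pr(y_s\ne0)\le2w_s$, so \eqref{xi} bounds the contribution of the pairs to $\Xi$. By \eqref{frame}, the vertices contribute at most $\max_i|e_i'-e_i|^2/\lambda$. The sub-Gamma tail bound shows that this has $L^2$ norm at most $C\kappa_n^2/\lambda$.

The sum $\sum_s\omega_sy_s$ is admissible. So Cauchy--Schwarz, \eqref{grad} and \eqref{psi} yield
\[
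\var H(z)\le C(1+\kappa_n^2/\lambda)(Kr_n)^2 .
\]
Together with \eqref{rep} this proves \eqref{main}.

\emph{Step 4: the limit statements.} We have $1+\kappa_n^2/\lambda\le2\nu\log^2n$. So if $K^{3/2}r_n\log n\to0$, then
\begin{equation}\label{op}
u^\top(\ca-\alpha^*-z)=o_p\big\{(\nu\,u^\top V^{-1}u/K)^{1/2}\big\}.
\end{equation}
Part (a) follows from \eqref{op} with $u=\chi_i$, together with \eqref{diag}, $\Sigma_{ii}\ge v_{ii}/(8K)$ and $K^2/\lambda\to0$.

For (b), normalise $u^\top V^{-1}u=1$ again and put $\sigma^2=u^\top V^{-1}\Sigma V^{-1}u$. Then $\sigma^2\ge1/(8K)$ by \eqref{sigma}, and $\nu\to1$, so the remainder in \eqref{op} is $o_p(\sigma)$. The noise part of $u^\top z$ has variance at most $\upsilon/\lambda=o(\sigma^2)$. The graph part has variance $\sigma^2$ and is a sum of independent centred terms bounded by $\sqrt{2/\lambda}=o(\sigma)$. Lindeberg's theorem gives the limit.

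By Theorem \ref{T1}, \eqref{taylor} and \eqref{sigma}, evaluating at $\ha$ multiplies all $w_{ij}$ and $p_{ij}(1-p_{ij})$ by $1+O_p(Kr_n)$, uniformly in $i,j$. So $V^{-1}u$ changes by $O_p(Kr_n)=o_p(\sigma)$ in the norm $\|\cdot\|_V$. Since $\Sigma\preceq V$, the estimated variance is $\{1+o_p(1)\}\sigma^2$.

The last statement follows from (a). Indeed $\Sigma_{ii}\to\infty$, $e_i=o_p(\Sigma_{ii}^{1/2})$, and $d_1,\dots,d_k$ become independent once their $\binom k2$ shared edges are removed.
\end{proof}

The step bound in Step 2 also justifies simulation. Let $u^\top V^{-1}u=1$, and evaluate \eqref{corr} on a single chain without taking expectations. The resulting value of $u^\top\ca$ lies within $2^JJ\cdot6n^{3/2}\le Cn^{5/2}$ of $u^\top\ha$. An average over $n^7$ independent chains therefore adds a mean squared error of $O(n^{-2})$, and \eqref{main} is preserved.

\subsubsection{Proof of Theorem \ref{T3}}
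Let $0<\delta\le1$. Let $\alpha^0$ have all entries equal to $-Q_n/2$, and put $\alpha^k=\alpha^0+\delta\chi_k$ for $1\le k\le n$. These points lie in $D$ and are $\delta$ apart in $\ell_\infty$. Let $P_k$ be the law of $\tilde d$ under $\alpha^k$. By symmetry, $\mathcal K=\mathrm{KL}(P_k\|P_0)$ does not depend on $k\ge1$.

By Fano's inequality, any rule for choosing among $P_1,\dots,P_n$ has average error probability at least $1-(\mathcal K+\log2)/\log n$. So if $\mathcal K\le\frac14\log n$, every estimator has error at least $\delta/2$ with probability at least $1/2$ under some $\alpha^k$.

Put $p=\mu(-Q_n)$ and $p'=\mu(\delta-Q_n)$. Then $0\le p'-p\le3\delta e^{-Q_n}$ and $p(1-p)\ge e^{-Q_n}/2$. The data processing inequality gives
\[
\mathcal K\le\frac{n(p'-p)^2}{p(1-p)}\le18m_n\delta^2 .
\]
So $\delta=\eta\min\{1,\sqrt{\log n/m_n}\}$ is allowed, for a small absolute constant $\eta$.

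Next couple the two graphs so that the one under $\alpha^k$ has $M\sim\mathrm{Bin}(n-1,p'-p)$ extra edges at vertex $k$. Then $\E M\le3m_n\delta$. The difference of the degree vectors has $\ell_1$ norm $2M$ and squared $\ell_2$ norm $M^2+M$. Joint convexity of the divergence gives
\[
\mathcal K\le\frac{6m_n\delta}{b}\quad\text{(Laplace)},\qquad
\mathcal K\le\frac{9m_n^2\delta^2+6m_n\delta}{2\sigma^2}\quad\text{(Gaussian)}.
\]
In the Laplace cases $\kappa_n\le3b\log n$, and in the Gaussian case $\kappa_n=\sigma\sqrt{\log n}$. So $\delta=\eta\min\{1,\kappa_n/m_n\}$ is allowed, except possibly in the Gaussian case with $\kappa_n<1$. In that case this value is no larger than the first one. Taking the larger of the two values of $\delta$ proves the theorem. \qed

\subsection{Proofs in Section 4}
\begin{proof}[Proof of Proposition \ref{P1}]
In both parts $K=2$, $r_n^2=O(e^{Q_n}\log n/n)$ and $\lambda\to\infty$. By \eqref{diag} and Lindeberg's theorem, $(v_{ii}^{1/2}z_i)_{i\le k}$ converges in distribution to $N(0,I_k)$. Part (a) follows from Theorem \ref{T1}, because $v_{ii}^{1/2}r_n^2\le\sqrt n\,r_n^2\to0$.

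For (b), put $y=\ha-\alpha^*$ and $x=V^{-1}\chi_1$. Here $w_{1j}=1/4$, and $w_{jl}=w\sim n^{-1/2}$ for $j,l>1$. By symmetry, the equations $Vx=\chi_1$ give
\[
x_1+x_j=\frac4{n-1},\qquad x_j+x_l=-\frac1{(n-1)(n-2)w}\qquad(j,l>1).
\]
With probability tending to one,
\[
y_1-z_1=-x^\top R(y)=-\sum_{i<j}(x_i+x_j)R_{ij},
\]
where $R_{ij}=\mu(\ha_i+\ha_j)-p_{ij}-w_{ij}(y_i+y_j)$. Since $\mu''(0)=0$, we have $R_{1j}=O_p(r_n^3)$ uniformly in $j$. Since $\mu''=(1-2\mu)\mu'$, we have $R_{jl}=\{1/2+o_p(1)\}w(y_j+y_l)^2$ uniformly in $j,l>1$. Let $A(y)$ be the average of $(y_j+y_l)^2$ over $1<j<l$. As $r_n^3=o(n^{-1/2})$,
\[
y_1-z_1=\{1/4+o_p(1)\}A(y)+o_p(n^{-1/2}).
\]

For $j>1$ we have $v_{jj}=v_{22}\sim\sqrt n$, $\E\xi_j^2\sim\sqrt n$ and $\E\xi_j^4=O(n)$. For distinct $j,l>1$, $\operatorname{cov}(\xi_j^2,\xi_l^2)=\var\{(a_{jl}-p_{jl})^2\}\le1$. Chebyshev's inequality gives $\sum_{j>1}\xi_j^2=\{1+o_p(1)\}n^{3/2}$. Also $(\sum_{j>1}\xi_j)^2=O_p(n^{3/2})$. The identity
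\[
\sum_{1<j<l}(\xi_j+\xi_l)^2=(n-3)\sum_{j>1}\xi_j^2+\Big(\sum_{j>1}\xi_j\Big)^2
\]
then shows that $A(\xi/v_{22})=\{2+o_p(1)\}n^{-1/2}$.

By Theorem \ref{T1} and \eqref{diag}, $A(y-\xi/v_{22})=O_p(r_n^4+n^{-1})=o_p(n^{-1/2})$. Since $\sqrt A$ is a seminorm, $A(y)=\{2+o_p(1)\}n^{-1/2}$. Finally $v_{11}^{1/2}\sim\sqrt n/2$, so $v_{11}^{1/2}(y_1-z_1)\to1/4$ in probability.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Boucheron et~al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chang et~al.(2024)]{Chang} J. Chang, Q. Hu, E. D. Kolaczyk, Q. Yao and F. Yi. Edge differentially private estimation in the $\beta$-model via jittering and method of moments. \emph{Ann. Statist.} 52, 2024.
\bibitem[Chatterjee et~al.(2011)]{CDS} S. Chatterjee, P. Diaconis and A. Sly. Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21, 2011.
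\bibitem[Dwork et~al.(2006)]{Dwork} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 2006.
\bibitem[Fan et~al.(2020)]{FZY} Y. Fan, H. Zhang and T. Yan. Asymptotic theory for differentially private generalized $\beta$-models with parameters increasing. \emph{Stat. Interface} 13, 2020.
\bibitem[Feng et~al.(2026)]{FJTY} Q. Feng, J. Jin, Y. Tian and T. Yan. Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273, 2026.
\bibitem[Hall and Martin(1988)]{HM} P. Hall and M. A. Martin. On bootstrap resampling and iteration. \emph{Biometrika} 75, 1988.
\bibitem[Hsu et~al.(2012)]{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem[Jiao and Han(2020)]{JH} J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 2020.
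\bibitem[Karwa and Slavkovi\'c(2016)]{KS} V. Karwa and A. Slavkovi\'c. Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} 44, 2016.
\bibitem[Koch and Tataru(2001)]{KT} H. Koch and D. Tataru. Well-posedness for the Navier--Stokes equations. \emph{Adv. Math.} 157, 2001.
\bibitem[Koltchinskii and Zhilova(2021)]{KZ} V. Koltchinskii and M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.} 49, 2021.
\bibitem[Luo et~al.(2021)]{LWLG} J. Luo, H. Wei, X. Lei and J. Guo. Asymptotic in a class of network models with an increasing sub-Gamma degree sequence. arXiv:2111.01301, 2021.
\bibitem[Mandal and Nandy(2026)]{MN} B. Mandal and S. Nandy. Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948, 2026.
\bibitem[Salcedo(1997)]{Sal} L. L. Salcedo. Representation of complex probabilities. \emph{J. Math. Phys.} 38, 1997.
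\bibitem[Shao et~al.(2021)]{Shao} M. Shao, Y. Zhang, Q. Wang, Y. Zhang, J. Luo and T. Yan. L-2 regularized maximum likelihood for $\beta$-model in large and sparse networks. arXiv:2110.11856, 2021.
\bibitem[Spokoiny and Zhilova(2013)]{SZ} V. Spokoiny and M. Zhilova. Sharp deviation bounds for quadratic forms. \emph{Math. Methods Statist.} 22, 2013.
\bibitem[Tevzadze(2008)]{Tev} R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem[Tropp(2012)]{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Yan and Xu(2013)]{YX} T. Yan and J. Xu. A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika} 100, 2013.
\bibitem[Yan et~al.(2016)]{YQW} T. Yan, H. Qin and H. Wang. Asymptotics in undirected random graph models parameterized by the strengths of vertices. \emph{Statist. Sinica} 26, 2016.
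\bibitem[Yang and Ma(2026)]{YM} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
\end{thebibliography}
\end{document}
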